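\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\adj}{\operatorname{adj}}

\title{A converse to the Weyl integration formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Weyl's formula says that the eigenvalues of a Hermitian matrix with a $C^k$
density form a log-gas: their density is $\prod|\lambda_i-\lambda_j|^\beta$
times a $C^k$ weight. We prove a converse. Consider a real-rooted polynomial
that depends analytically on finitely many parameters. Suppose that, for all
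$k$, every compactly supported $C^k$ density on the parameters makes its roots
a log-gas with a fixed exponent $\beta>0$ and a $C^k$ weight, positive wherever
the density is. Then near every point the polynomial is a product of
characteristic polynomials of Hermitian matrices (allowing the
Jordan-algebraic variants in sizes $2$ and $3$) whose entries are part of a
coordinate system. No symmetry, algebra or Markov property is assumed. In
particular, a root of multiplicity four forces $\beta\in\{1,2,4\}$.
We also give a version for proper families that uses only Gaussian noise,
which characterizes the generic Hermitian determinants among hyperbolic
polynomials, and we classify the positive exponents that can occur when at
least three roots meet a hard edge.
\end{abstract}

\section{Introduction}

Let $\Omega\subseteq\R^D$ be open, and suppose that each $A\in\Omega$ is
assigned a monic real-rooted polynomial $p_A$ of degree $n$ whose coefficients
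are real-analytic in $A$. We call such an assignment a \emph{model}, and write
$\lambda(A)$ for the roots of $p_A$ in decreasing order. Given $\beta>0$, an
integrable function $Y$ on $\Omega$ has \emph{weight} $K$ if $K$ is a
continuous symmetric function on $\R^n$ and $\lambda$ pushes $Y\dd A$ forward to
\begin{equation}\label{eq:gas}
K(\lambda)\prod_{i<j}|\lambda_i-\lambda_j|^\beta\dd\lambda,
\qquad \lambda_1\ge\dots\ge\lambda_n .
\end{equation}
This paper is about four questions.
\begin{description}
\item[1. Exponents:] For which $\beta$ is there a model whose roots can
collide, and obey \eqref{eq:gas} with a smooth weight under every smooth noise?
\item[2. Matrices:] Must the roots of such a model be eigenvalues of matrices?
\item[3. Gaussian noise:] Can this be detected from $A+\sqrt\theta X$ alone,
where $X$ is standard Gaussian?
\item[4. Singular values:] Which exponents are possible at a hard edge?
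\end{description}

The questions are prompted by work of Marcus \cite{marcus} on the eigenvalues,
singular values and generalized singular values of $A+\sqrt\theta X$. Following
Edelman, he proposes that Dyson's three ``Ways'' $\beta=1,2,4$ are joined by at
least one more, namely finite free probability at $\beta=\infty$, and one would
like to know whether any others lie in between. His third process shows that the
question has to be posed broadly. Generalized singular values repel with the
classical exponents, but they are not eigenvalues of a linear function of the
noise, and their future is not determined by their current positions. What
his three examples share is \eqref{eq:gas}, so we take that as the definition.

A model is a \emph{$\beta$-model} if, for every $k\ge0$, every probability
density $Y\in C_c^k(\Omega)$ has a weight $K_Y\in C^k(\R^n)$, and
$K_Y(\lambda(A))>0$ whenever $Y(A)>0$.

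Let $J_r^\beta$ denote the $r\times r$ Hermitian matrices whose off-diagonal
entries have $\beta$ real components. More precisely, this is the simple
Euclidean Jordan algebra of rank $r$ and Peirce constant $\beta$. We put
$J_1^\beta=\R$ for all $\beta$. The algebra $J_2^\beta$ exists exactly for
integer $\beta$, the algebra $J_3^\beta$ for $\beta\in\{1,2,4,8\}$, and
$J_r^\beta$ with $r\ge4$ for $\beta\in\{1,2,4\}$.

Suppose that $p_{A_0}$ has distinct roots $t_1,\dots,t_\ell$ with multiplicities
$r_1,\dots,r_\ell$. The model is \emph{$\beta$-matricial at $A_0$} if the
algebras $J_{r_b}^\beta$ exist and there is an analytic submersion
$\Phi=(\Phi_b)$ from a neighborhood of $A_0$ to $\bigoplus_b J_{r_b}^\beta$
with $\Phi_b(A_0)=t_bI$ and
\[
p_A(t)=\prod_{b=1}^\ell\det\bigl(tI-\Phi_b(A)\bigr).
\]
Our main result answers \textbf{2.}, and with it \textbf{1.}

\begin{theorem}\label{thm:main}
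Let $\beta>0$. A model is a $\beta$-model if and only if it is
$\beta$-matricial at every point.
\end{theorem}

\begin{corollary}\label{cor:three}
If some polynomial in a $\beta$-model has a root of multiplicity $r$, then
$\beta$ is an integer when $r=2$, $\beta\in\{1,2,4,8\}$ when $r=3$, and
$\beta\in\{1,2,4\}$ when $r\ge4$. All of these cases occur.
\end{corollary}

Much less is needed to find matrices at one point of a given fiber, and that is
enough to restrict $\beta$. This gives our answer to \textbf{3.}

\begin{theorem}\label{thm:gauss}
Fix a model, an exponent $\beta>0$ and a vector $v=(v_1\ge\dots\ge v_n)$.
Assume that either
\begin{enumerate}
\item[(a)] every $Y\in C_c^\infty(\Omega)$ has a smooth weight; or
\item[(b)] $\Omega=\R^D$, the map $\lambda$ is proper, and for one $\theta>0$
and all $A$ in a nonempty open set, the density of $A+\sqrt\theta X$ has a
smooth weight.
\end{enumerate}
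If one of these weights is nonzero at $v$, then the model is $\beta$-matricial
at some $A_0$ with $\lambda(A_0)=v$. In particular, the restrictions of
Corollary~\ref{cor:three} hold when an entry of $v$ has multiplicity $r$.
\end{theorem}

\begin{corollary}\label{cor:hyp}
Fix $\beta,\theta>0$, and let $p_A(t)$ be a model on $\R^D$ that is a
homogeneous polynomial in $(t,A)$. The density of $A+\sqrt\theta X$ has a smooth
positive weight for every $A$ if and only if $J_n^\beta$ exists and
$p_A(t)=\det(tI-\Phi(A))$ for a linear surjection $\Phi:\R^D\to J_n^\beta$.
\end{corollary}

Question \textbf{4.} is answered in Theorem~\ref{thm:ten}, for positive
exponents and at least three roots at the edge. The list obtained there is that
of the tenfold way, with one exceptional entry.

The proofs examine the roots near a collision at a scale $\tau\to0$.
Section~\ref{sec:tool} uses the leading term in $\tau$ to show that collisions
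are nondegenerate and have the expected codimension. In
Section~\ref{sec:tangent}, smoothness of the weight makes the tangent model
carry harmonic polynomials to harmonic polynomials. Section~\ref{sec:herm}
extracts a Jordan algebra from this, and then removes the higher order terms one
degree at a time. Sections~\ref{sec:gauss} and~\ref{sec:sing} treat Gaussian
noise and singular values, and Section~\ref{sec:conclusion} lists what remains
open.

\subsection{Conventions}

Smooth means $C^\infty$, and $c,C$ denote positive constants that may change
from line to line. The letter $\psi$ always denotes a nonnegative smooth cutoff
that has small support and equals $1$ near the origin.

Our reference for Euclidean Jordan algebras is \cite{fk}. We write the product
as $x\circ y$ and use the trace inner product, so that $|x|^2$ is the sum of the
squared eigenvalues and $\ip{x\circ y}{z}$ is symmetric in $x,y,z$. The adjugate
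$\adj x=\nabla\det(x)$ satisfies $x\circ\adj x=\det(x)I$. Two elements of
$J_r^\beta$ have the same eigenvalues exactly when they lie in the same orbit of
the compact group $\mathrm{Aut}(J_r^\beta)$. Weyl's integration formula
\cite[Theorem VI.2.3]{fk} states that, for the characteristic polynomial on
$J_r^\beta$, a continuous density $Y$ has the weight
\begin{equation}\label{eq:weyl}
K_Y(\lambda)=c\int_{\mathrm{Aut}(J_r^\beta)}
Y\bigl(g\cdot\mathrm{diag}(\lambda)\bigr)\dd g .
\end{equation}

\subsection{Some earlier work}

Von Neumann and Wigner \cite{vnw} explained level repulsion by counting the
codimension of matrices with a repeated eigenvalue. Dyson's threefold way
\cite{dyson} and its tenfold extension \cite{az,hhz} classify spaces of matrices
by their symmetries. These results begin with matrices and deduce the
repulsion. The log-gas itself makes sense for all $\beta>0$, and Dumitriu and
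Edelman \cite{de} sample it using tridiagonal matrices. Edelman \cite{edelman}
proposed a formal calculus of $\beta$-dimensional ``ghost'' entries, and Gorin
and Marcus \cite{gm} obtain finite free convolutions as $\beta\to\infty$.

When the roots of a Brownian motion form a diffusion of their own, one can
compute the image of the Laplacian, as Bakry and Zani \cite{bz} do for Clifford
matrices. The corresponding geometry is that of isoparametric submanifolds
\cite{cartan,terng,thor}. We assume nothing of this kind, but we show that it
appears in the tangent model. Building a Jordan product from the gradient of a
cubic, as we then do, is an old idea; see Tkachev \cite{tkachev}. Wei
\cite{wei} has recently proved a Jordan rigidity theorem for hyperbolic
polynomials in connection with Riesz kernels. Removing terms with the Jacobian
ideal and then applying Artin's theorem is standard in singularity theory.
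The new part of our argument is the derivation of the required geometric and
algebraic identities from \eqref{eq:gas}.

\subsection{Some remarks}

By \eqref{eq:weyl}, the characteristic polynomial on $J_n^\beta$ is a
$\beta$-model, and so is its composition with any analytic submersion. This
covers the three examples in \cite{marcus} on the sets where the rectangular
matrices have full column rank. Indeed, $M_i\mapsto W_i=M_i^*M_i$ is a
submersion there, and so is
\[
(W_1,W_2)\mapsto(W_1+W_2)^{-1/2}W_1(W_1+W_2)^{-1/2},
\]
as one sees by holding $W_1+W_2$ fixed.

It is not enough to ask for the right order of vanishing at collisions. For any
integer $\beta\ge1$, let $A=(a,z_1,\dots,z_{n-1})$ with $a\in\R^n$ and
$z_i\in\R^{(n-i)\beta}$. Let $p_A$ be the characteristic polynomial of the
symmetric tridiagonal matrix with diagonal $a$ and off-diagonal entries
$|z_i|/\sqrt2$. Only the squares $|z_i|^2$ appear in $p_A$, so this is a
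homogeneous polynomial model, with $|\lambda(A)|=|A|$. By \cite{de}, the density
of $X$ has weight $ce^{-|\lambda|^2/2}$. The density of $A+X$ differs from that
of $X$ by a factor of at most $e^{|A||\lambda|+|A|^2/2}$. Hence from every
starting point, the roots obey \eqref{eq:gas} with a factor $K$ that is locally
bounded above and below. Taking $\beta=3$ and $n\ge3$, we see that
Theorem~\ref{thm:gauss} would fail with a single starting point, and would fail
with two-sided bounds in place of smoothness.

The nonvanishing of the weight is also needed. The octonionic model $J_3^8$ has
smooth weights for the exponent $6$, since a squared Vandermonde determinant can
be absorbed into $K$.

\section{A tool for studying collisions}\label{sec:tool}

We work with a general reflection group, so that the same lemmas will serve for
eigenvalues and for singular values.

\subsection{Reflection groups}

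Let $W$ be a finite reflection group on $\R^n$ with closed chamber $\CC$. It may
be reducible and may have fixed vectors. Choose one normal vector $\alpha$ for
each mirror, and $W$-invariant exponents $\beta_\alpha>0$. Set
\[
w(\xi)=\prod_\alpha|\ip{\alpha}{\xi}|^{\beta_\alpha},\qquad
N=n+\sum_\alpha\beta_\alpha,\qquad
d(\xi)=\prod_\alpha\ip{\alpha}{\xi}^2 .
\]
An \emph{invariant} will mean a $W$-invariant polynomial. For invariants $f,g$
define
\[
\ip{f}{g}_w=\int_\CC fg\,e^{-|\xi|^2/2}w\dd\xi
\quad\text{and}\quad
Lf=\Delta f+\ip{\nabla\log w}{\nabla f}.
\]
The operator $L$ maps invariants to invariants and lowers degree by two. A
homogeneous invariant $f$ is \emph{harmonic} if $Lf=0$. We need three standard
facts \cite{dunkl}, in which $f$ is harmonic of degree $k$.
\begin{enumerate}
\item[(H1)] $L(|\xi|^{2j}f)=2j(2j+2k+N-2)|\xi|^{2j-2}f$.
\item[(H2)] The polynomials $|\xi|^{2j}f$, over all $j$ and $f$, span the
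invariants.
\item[(H3)] $\ip{f}{g}_w=0$ for every invariant $g$ of degree less than $k$.
\end{enumerate}
The first is a calculation, and the second follows from it by induction on the
degree. For the third, let $E$ be the Euler operator. Then $L-E$ is symmetric
for $\ip{\cdot}{\cdot}_w$, it multiplies $f$ by $-k$, and its eigenvalues on
invariants of lower degree exceed $-k$.

\subsection{Local models}\label{sec:local}

A \emph{local model} is a continuous map $\xi$ from an open set
$O\subseteq\R^D$ to $\CC$ such that $f(\xi(A))$ is analytic for every invariant
$f$. We put $s(A)=|\xi(A)|^2$ and probe the zeros of $s$ with the integrals
\[
F_\tau(f,Y)=\tau^{-N}\int_O f\bigl(\xi(A)/\tau\bigr)\,
e^{-s(A)/2\tau^2}\,Y(A)\dd A .
\]
The local model is \emph{expandable} if, for every $Y\in C_c^\infty(O)$, there
are homogeneous invariants $T_j(Y)$ of degree $j$ such that every invariant $f$
has the asymptotic expansion
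\begin{equation}\label{eq:E}
F_\tau(f,Y)\sim\sum_{j\ge0}\tau^j\ip{f}{T_j(Y)}_w\qquad(\tau\to0).
\end{equation}

Suppose that $\xi$ pushes $Y\dd A$ forward to $\hat K_Yw\dd\xi$, where
$\hat K_Y\in C_c^k(\R^n)$ is $W$-invariant. Then
$F_\tau(f,Y)=\int_\CC f(\xi)\hat K_Y(\tau\xi)e^{-|\xi|^2/2}w\dd\xi$. Taking the
$T_j(Y)$ to be the terms of the Taylor series of $\hat K_Y$, we get
\begin{equation}\label{eq:taylor}
\Bigl|F_\tau(f,Y)-\sum_{j<k}\tau^j\ip{f}{T_j(Y)}_w\Bigr|
\le C_{f,k}\,\tau^k\,\|\hat K_Y\|_{C^k}.
\end{equation}
We call the local model \emph{exact} if such a $\hat K_Y$ exists for all $k$ and
all $Y\in C_c^k(O)$, and if $\hat K_Y(0)>0$ whenever $Y$ is nonnegative and is
positive at some zero of $s$.

A model has a local model at each ordered vector $v$. Take $W$ to be the
stabilizer $S_{r_1}\times\dots\times S_{r_\ell}$ of $v$, with the usual roots
$\alpha$ and all $\beta_\alpha=\beta$, and let
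\[
O=\{A:|\lambda(A)-v|<\rho\},\qquad \xi=\lambda-v,
\]
where $\rho$ is less than half of every nonzero gap in $v$. On $O$ the clusters
of roots lie in disjoint intervals, so the power sums of each cluster are
analytic (they are contour integrals). The function $\hat K_Y(\xi)$ is
$K_Y(v+\xi)$ multiplied by the factors of \eqref{eq:gas} that join different
clusters, and these are smooth and positive for $|\xi|\le\rho$. Every function
in $C_c^k$ is a linear combination of two densities, so the local models of a
$\beta$-model are exact.

\subsection{Clean zeros}

A zero of $s$ is \emph{clean} if $N$ is an integer and there are analytic
coordinates $(x,u)\in\R^N\times\R^{D-N}$, centered at that zero, in which
$s=|x|^2$.

\begin{lemma}\label{lem:clean}
An exact local model is expandable, and all zeros of $s$ are clean.
\end{lemma}
\begin{proof}
Expandability follows from \eqref{eq:taylor}. By the closed graph theorem, we
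also have $\|\hat K_Y\|_{C^k}\le C_k\|Y\|_{C^k}$ for $Y$ supported in a fixed
compact set.

Near a zero of $s$, the Morse lemma with parameters gives analytic coordinates
$(x,u)\in\R^M\times\R^{D-M}$ with $s=|x|^2+\sigma(u)$ and $\sigma=O(|u|^3)$.
Since $\sigma\ge0$, in fact $\sigma=O(|u|^4)$. For $0<\epsilon\le1$ define
$Y_\epsilon\dd A=\psi(x)\psi(u/\epsilon)\dd x\dd u$. As $\tau\to0$,
\begin{equation}\label{eq:split}
F_\tau(1,Y_\epsilon)=\bigl((2\pi)^{M/2}+o(1)\bigr)\,\tau^{M-N}
\int\psi(u/\epsilon)\,e^{-\sigma(u)/2\tau^2}\dd u ,
\end{equation}
where the last integral is read as $1$ if $M=D$.

First set $\tau=z\epsilon^{3/2}$ with $z\in[1,2]$, and let $\epsilon\to0$. On
the support of the integrand, $\sigma/\tau^2=O(\epsilon)$. So, uniformly in $z$,
\[
F_\tau(1,Y_\epsilon)=a_\epsilon\bigl(z^{M-N}+o(1)\bigr),
\qquad a_\epsilon=c\,\epsilon^{3(M-N)/2+D-M}.
\]
By \eqref{eq:taylor}, the left side differs from a polynomial in $z$ of degree
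less than $k$ by $O(\tau^k\epsilon^{-k})=O(\epsilon^{k/2})$. Fix $k$ so large
that this is $o(a_\epsilon)$. Then $z^{M-N}$ is a uniform limit on $[1,2]$ of
polynomials of bounded degree. It is therefore a polynomial, and $M\ge N$.

Now set $\epsilon=1$ and let $\tau\to0$. The left side of \eqref{eq:split} tends
to $\hat K_{Y_1}(0)\ip{1}{1}_w>0$. This forces $M=N$, and forces $\sigma$ to
vanish on a set of positive measure. Being analytic, $\sigma$ is zero.
\end{proof}

\section{The tangent model}\label{sec:tangent}

Throughout this section we fix an expandable local model and a clean zero with
coordinates $(x,u)$. If $f$ is a homogeneous invariant of degree $k$, then the
analytic function $f(\xi(x,u))$ is $O(|x|^k)$. Hence
\[
f(\xi(x,u))=f_u(x)+O(|x|^{k+1}),
\]
where $f_u$ is a form of degree $k$ with coefficients analytic in $u$.
Invariants separate the points of $\CC$, so $\xi(\tau x,u)/\tau$ has a limit
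$\Lambda_u(x)\in\CC$ as $\tau\downarrow0$. We call $\Lambda_u:\R^N\to\CC$ the
\emph{tangent model}. It satisfies $f(\Lambda_u(x))=f_u(x)$ and
$|\Lambda_u(x)|=|x|$.

The next lemma is where we use the freedom to tilt the noise.

\begin{lemma}\label{lem:intertwine}
For every $u$ and every invariant $f$, we have
$\Delta\bigl(f(\Lambda_u)\bigr)=(Lf)(\Lambda_u)$.
\end{lemma}
\begin{proof}
Let $f$ be harmonic of degree $k$, and let $q$ be a form on $\R^N$ of degree
$j<k$. For a test function $\chi$, put $Y\dd A=q(x)\psi(x)\chi(u)\dd x\dd u$.
Rescaling $x$ gives
\[
\tau^{-j}F_\tau(f,Y)\longrightarrow
\int\chi(u)\int_{\R^N}f_u(x)q(x)e^{-|x|^2/2}\dd x\dd u .
\]
On the other hand, \eqref{eq:E} and (H3) give $F_\tau(f,Y)=O(\tau^k)$, so the
limit is zero. As $\chi$ is arbitrary, each $f_u$ is orthogonal in Gaussian
space to all polynomials of lower degree. The same then holds for
$\Delta f_u=(\Delta-E)f_u+kf_u$, because $\Delta-E$ is symmetric and does not
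raise degrees. So $\Delta f_u$ is orthogonal to itself, and vanishes.

Formula (H1) holds, with the same $N$, for $\Delta$ and the harmonic forms on
$\R^N$. The lemma now follows from (H2).
\end{proof}

\begin{lemma}\label{lem:flat}
Let $\Lambda=\Lambda_u$, and call $x$ regular if $\Lambda(x)$ is in the interior
of $\CC$.
\begin{enumerate}
\item[(i)] $\Lambda$ sends the standard Gaussian to
$c\,e^{-|\xi|^2/2}w\dd\xi$, and the regular points form a dense open set.
\item[(ii)] Near a regular point $x$, the map $\Lambda$ is analytic, the
gradients of its components $\Lambda_i$ are orthonormal, and
$\Delta\Lambda=(\nabla\log w)(\Lambda)$.
\item[(iii)] Put $e_i=\nabla\Lambda_i(x)$. Then $x=\sum_i\Lambda_i(x)e_i$. For
small $a\in\R^n$, the point $y=x+\sum_ia_ie_i$ satisfies
$\Lambda(y)=\Lambda(x)+a$ and $\nabla\Lambda_i(y)=e_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Under both measures in (i), $|\xi|^2$ has the $\chi^2_N$ law, and $|\xi|^{2j}f$
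has mean zero whenever $f$ is harmonic of positive degree. By (H2), their
$W$-symmetrizations have the same moments. They have Gaussian tails, so they
coincide. In particular, the polynomial $d(\Lambda)$ is not zero, and the
regular points are the complement of its zero set.

Invariants provide local coordinates in the interior of $\CC$, so $\Lambda$ is
analytic at regular points. Applying Lemma~\ref{lem:intertwine} to $f$, $g$ and
$fg$ gives
$\ip{\nabla(f(\Lambda))}{\nabla(g(\Lambda))}=\ip{\nabla f}{\nabla g}(\Lambda)$.
This is the orthonormality in (ii), and the formula for $\Delta\Lambda$ follows
by the chain rule.

Differentiating $|x|^2=|\Lambda(x)|^2$ gives the first claim in (iii). The
gradient of $\ip{a}{\Lambda}$ has constant length, so its flow lines are
straight and have constant velocity. Along them $\Lambda$ moves with velocity
$a$, by (ii). Thus $\Lambda(y)=\Lambda(x)+a$. Differentiating in $a_i$ gives
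$\ip{\nabla\Lambda_i(y)}{e_i}=1$, and both vectors have unit length.
\end{proof}

\section{Hermitian eigenvalues}\label{sec:herm}

We now take $W=S_{r_1}\times\dots\times S_{r_\ell}$ with all
$\beta_\alpha=\beta$. The coordinates of $\xi$ fall into $\ell$ blocks. The
invariants are generated by the coefficients $f_1,\dots,f_n$ of the polynomials
$q_b(t)=\prod_{i\in b}(t-\xi_i)$, and $d$ is the product of the discriminants of
the $q_b$. Our goal is the following normal form.

\begin{theorem}\label{thm:normal}
If an expandable local model for this $W$ has a clean zero $A_0$, then
$J=\bigoplus_bJ_{r_b}^\beta$ exists, and there is an analytic submersion $\Phi$
from a neighborhood of $A_0$ to $J$ such that block $b$ of $\xi(A)$ consists of
the eigenvalues of $\Phi_b(A)$.
\end{theorem}

\subsection{First order}

We use the theorem of Jordan, von Neumann and Wigner \cite{jvnw}: a
finite-dimensional commutative real algebra that is power-associative, and in
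which a sum of squares vanishes only trivially, is a direct sum of simple
Euclidean Jordan algebras.

\begin{lemma}\label{lem:jordan}
The algebra $J$ exists. For each $u$, there is an orthogonal isomorphism
$g_u:\R^N\to J$ such that $\Lambda_u(x)$ lists the eigenvalues of $g_ux$, block
by block.
\end{lemma}
\begin{proof}
Write $\Lambda=\Lambda_u$. Since $P=\frac13\sum_i\Lambda_i^3$ is a cubic form,
there is a commutative bilinear product on $\R^N$ with $y\circ y=\nabla P(y)$.
Let $x$ be regular. By Lemma~\ref{lem:flat}(iii), the square of $\sum_ia_ie_i$
is $\sum_ia_i^2e_i$ for all $a$ near $\Lambda(x)$. So the $e_i$ are idempotents
whose pairwise products vanish, and $x$ lies in the associative subalgebra that
they span. By density, the product is power-associative.

The function $\sum_{i\in b}\Lambda_i$ is linear, so its gradient
$I_b=\sum_{i\in b}e_i$ does not depend on $x$. For regular $x$ we have
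$I_b\circ x=\sum_{i\in b}\Lambda_i(x)e_i$. Using density again, we find that the
maps $x\mapsto I_b\circ x$ are complementary orthogonal projections, that their
ranges $J_b$ are closed under squaring, and that $J_b\circ J_{b'}=0$ for
$b\ne b'$. Moreover $\ip{x\circ x}{\sum_bI_b}=|x|^2$. Each $J_b$ is therefore a
Euclidean Jordan algebra. The formula for $I_b\circ x$ shows that $J_b$ has rank
$r_b$ and that its eigenvalues are block $b$ of $\Lambda$. It follows that the
given norm is the trace norm.

By \eqref{eq:weyl}, the eigenvalue density of a standard Gaussian in $J_b$ is a
Gaussian factor times the symmetrization of a product of Vandermonde powers, one
for each simple summand. With two or more summands, this would be positive at
points having exactly two equal coordinates, contradicting
Lemma~\ref{lem:flat}(i). So $J_b$ is simple, and comparing exponents gives
$J_b\cong J_{r_b}^\beta$.
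\end{proof}

From here on, if $f$ is an invariant and $x\in J$, then $f(x)$ denotes $f$
evaluated at the eigenvalues of $x$. This is a polynomial on $J$.

By Lemma~\ref{lem:jordan}, the analytic map $u\mapsto((f_1)_u,\dots,(f_n)_u)$
takes its values in a single orbit of the orthogonal group of $\R^N$. Such an
orbit is a compact analytic submanifold, and the orbit map has analytic local
sections. We may therefore choose $g_u$ analytically for small $u$, and use
$g_ux\in J$ in place of $x$. This gives the case $m=1$ of the following
statement: for every homogeneous invariant $f$ of degree $k$,
\begin{equation}\label{eq:order}
f(\xi(x,u))=f(x)+\delta_uf(x)+O(|x|^{k+m+1}),
\end{equation}
where $\delta_uf$ is a form of degree $k+m$ on $J$, analytic in $u$. Note that
$\delta_u$ is a derivation from the invariants to the polynomials on $J$.

\subsection{Higher orders}

Assume that \eqref{eq:order} holds for some $m\ge1$ in some analytic
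coordinates. We would like to absorb $\delta_u$ into a change of coordinates.
This cannot be done if $\delta_u$ turns a double root into an avoided crossing,
so we first rule that out.

\begin{lemma}\label{lem:wall}
If $x\in J$ and $d(x)=0$, then $\delta_ud(x)=0$.
\end{lemma}
\begin{proof}
Since $d(\xi)\ge0$, equation \eqref{eq:order} shows that $\delta_ud\ge0$ on
$\{d=0\}$. Suppose the inequality is strict at $(x_0,u_0)$. We may assume that
$x_0$ lies on the unit sphere $S$ of $J$. Choose a test function $\chi\ge0$ with
$\chi(u_0)>0$, and put
\[
\bar\delta=\int\chi(u)\,\delta_u\dd u,\qquad
h=\tfrac12\bar\delta\bigl(|\xi|^2\bigr),\qquad
Y\dd A=\psi(x)\chi(u)\dd x\dd u ,
\]
where $s\ge|x|^2/2$ on the support of $Y$.

Let $f$ be a homogeneous invariant of degree $k$. We compute the coefficient of
$\tau^m$ in $F_\tau(f,Y)$ once from \eqref{eq:order}, and once from \eqref{eq:E}
and \eqref{eq:weyl}. The result is
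\[
\int_J(\bar\delta f-hf)\,e^{-|x|^2/2}\dd x
=c\int_Jf\,T_m(Y)\,e^{-|x|^2/2}\dd x ,
\]
with $c$ independent of $f$. Integrating out the radius, we obtain
\[
\int_S\bigl(\bar\delta f-(k+m+N)hf\bigr)=c\int_Sf\,T_m(Y).
\]
Let $\DD$ be the derivation $\DD f=\bar\delta f-hEf$. The last identity says
that $\int_S\DD f$ is the integral of $f$ against one fixed polynomial. By
linearity,
\begin{equation}\label{eq:bound}
\Bigl|\int_S\DD f\Bigr|\le C\int_S|f|
\end{equation}
for every invariant $f$. Extend $\DD$ by the chain rule to $C^1$ functions of
$f_1,\dots,f_n$. Polynomials are dense in $C^1$ on compact sets, so
\eqref{eq:bound} holds for these functions too.

On $\{d=0\}$ we have $\DD d=\bar\delta d\ge0$, with strict inequality at $x_0$.
So the average of $\DD d$ over the orbit of $x_0$ under
$\prod_b\mathrm{Aut}(J_b)$ is positive, and the averages over all nearby orbits
are at least some $c_0>0$. Let $\kappa\ge0$ be a smooth function of
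$f_1,\dots,f_n$ that is positive at $x_0$ and supported on those orbits. For
small $\eta>0$, take
\[
f=\kappa^{2N}e^{-d/\eta}\quad\text{and}\quad Z=\int_Sf .
\]
Since $d=O(\eta)$ within distance $\eta$ of $x_0$, we have $Z\ge c\eta^N$. Now
\[
\DD f=-\eta^{-1}f\,\DD d+2N\kappa^{2N-1}e^{-d/\eta}\,\DD\kappa .
\]
As $f$ is constant on orbits, the integral of the first term is at most
$-c_0Z/\eta$. By H\"older's inequality, the integral of the second is at most
\[
C\int_Sf^{1-1/(2N)}\le CZ^{1-1/(2N)}\le C\eta^{-1/2}Z
\]
in absolute value. For small $\eta$ this contradicts \eqref{eq:bound}.
\end{proof}

To use this we need a known fact about determinantal ideals. We include a proof
that covers all the algebras at once.

\begin{lemma}\label{lem:ideal}
Let $r\ge2$. A polynomial on $J_r^\beta$ that vanishes on all elements of rank
at most $r-2$ lies in the ideal generated by the first partial derivatives of
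$\det$.
\end{lemma}
\begin{proof}
We may use complex coefficients and take real parts at the end. Let $G$ be the
identity component of the group of linear maps preserving the cone of squares.
It preserves $\det$ up to scalars, and it preserves rank. So both ideals in
question are $G$-invariant.

By \cite[Theorem XI.2.4]{fk}, the polynomial ring is a direct sum of pairwise
inequivalent irreducible $G$-modules, each spanned by the translates of one
monomial in the leading principal minors $\det_1,\dots,\det_r$. The vanishing
ideal is therefore a sum of some of these modules. A monomial that vanishes at
$\mathrm{diag}(1,\dots,1,0,0)$ is divisible by $\det_{r-1}$ or by
$\det_r=\det$. The first is a partial derivative of $\det$, and the second lies
in the ideal of partial derivatives by Euler's identity.
\end{proof}

\begin{lemma}\label{lem:field}
There is a polynomial map $V_u:J\to J$, homogeneous of degree $m+1$ and analytic
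in $u$, such that $\delta_uf=\ip{\nabla f}{V_u}$ for every invariant $f$.
\end{lemma}
\begin{proof}
Fix $u$ and a block $b$ of size $r$. Let $q(t,x)=\det(tI_b-x_b)$, and let
$R(t,x)$ be the result of applying $\delta_u$ to the coefficients of $q$. It has
degree less than $r$ in $t$. We claim that
\begin{equation}\label{eq:R}
R(t,x)=\ip{\adj(tI_b-x_b)}{U_b(x)}
\end{equation}
for some polynomial map $U_b:J\to J_b$. This is trivial for $r=1$, so let
$r\ge2$.

Suppose that $t$ is a double eigenvalue of $x_b$, and that no other two
eigenvalues in a common block of $x$ coincide. At a polynomial with exactly one
double root, the differential of the discriminant is a nonzero multiple of
evaluation at that root. So Lemma~\ref{lem:wall} gives $R(t,x)=0$. By
continuity, $R$ vanishes whenever $tI_b-x_b$ has rank at most $r-2$.

Regard $R$ as a polynomial in $tI_b-x_b$, with $t$ and the other blocks as
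parameters. Applying Lemma~\ref{lem:ideal} to each coefficient gives
\eqref{eq:R}, except that $U_b$ may depend polynomially on $t$. However, for any
$U\in J_b$,
\[
t\,\ip{\adj(tI_b-x_b)}{U}
=\ip{\adj(tI_b-x_b)}{x_b\circ U}+q\,\ip{I_b}{U}.
\]
Repeated use of this removes the dependence on $t$, modulo $q$. Both sides of
\eqref{eq:R} then have degree less than $r$ in $t$, while $q$ is monic of degree
$r$. So the two sides are equal.

Let $V=-(U_b)_b$. By \eqref{eq:R}, the derivations $\delta_u$ and
$\ip{\nabla\,\cdot\,}{V}$ agree on $f_1,\dots,f_n$, and hence on all invariants.
We may keep only the part of $V$ of degree $m+1$. Finally, the equations for $V$
form a finite linear system whose matrix does not depend on $u$ and whose right
side is analytic in $u$. It is solvable for every $u$, so it has an analytic
solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Suppose that \eqref{eq:order} holds for $m$, and put $x'=x+V_u(x)$. Then
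$(x',u)$ is an analytic coordinate system near $A_0$, and
$f(x')=f(x)+\delta_uf(x)+O(|x|^{k+2m})$. So \eqref{eq:order} holds for $m+1$ in
the new coordinates. Step $m$ changes $x$ only in degrees greater than $m$, so
the coordinates converge to a formal power series $\hat\Phi$ at $A_0$. It has no
constant term, has surjective linear part, and solves
\begin{equation}\label{eq:artin}
f_i(\hat\Phi(A))=f_i(\xi(A)),\qquad 1\le i\le n .
\end{equation}
Artin's theorem \cite{artin} states that a formal solution (without constant
term) of a finite system of analytic equations agrees, to any prescribed order,
with a convergent solution. Let $\Phi$ be a convergent solution of
\eqref{eq:artin} with the same linear part as $\hat\Phi$.
\end{proof}

\subsection{Returning to the model}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given a $\beta$-model and a point $A_0$, form the local model at
$v=\lambda(A_0)$. It is exact, so Lemma~\ref{lem:clean} and
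Theorem~\ref{thm:normal} apply at $A_0$. The maps $t_bI_b+\Phi_b$ show that the
model is $\beta$-matricial there.

Conversely, suppose that the model is $\beta$-matricial everywhere. By a
partition of unity, it suffices to treat $Y\ge0$ supported in a neighborhood on
which $\Phi$ is defined and the clusters stay in disjoint intervals. The
submersion $\Phi$ sends $Y$ to a $C_c^k$ density that is positive at $\Phi(A)$
whenever $Y(A)>0$. Apply \eqref{eq:weyl} in each block, divide by the smooth
positive factors of \eqref{eq:gas} that join different clusters, and extend by
symmetry. The resulting weight is $C^k$ and has the required positivity.
\end{proof}

Corollary~\ref{cor:three} follows from the list of the algebras $J_r^\beta$,
whose characteristic polynomials also supply the examples.

\section{Gaussian noise}\label{sec:gauss}

The hypotheses of Theorem~\ref{thm:gauss} do not bound the $C^k$ norm of the
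weight by that of the noise, so Lemma~\ref{lem:clean} is not available. We
replace it by a search for a single clean zero.

\begin{lemma}\label{lem:generic}
If a local model is expandable and $T_0(Y)\ne0$ for some $Y$, then $s$ has a
clean zero.
\end{lemma}
\begin{proof}
The functional $\nu(Y)=\lim_{\tau\to0}F_\tau(1,Y)$ is positive and nonzero. It
is therefore a Radon measure, whose support $\Sigma$ is a nonempty subset of
$\{s=0\}$. Since $w$ is even, linear invariants are orthogonal to $1$, and so
\begin{equation}\label{eq:second}
F_\tau(1,Y)=\nu(Y)+O(\tau^2).
\end{equation}

Among all pairs consisting of an open set $O'\subseteq O$ and an analytic
submanifold $M\subseteq O'$ with $\emptyset\ne\Sigma\cap O'\subseteq M$, choose
one that minimizes $\dim M$. After shrinking, $O'$ is a coordinate box and
$M=\{x=0\}$, where $(x,u)\in\R^j\times\R^{D-j}$. We claim that $s$ vanishes on
$M$. If not, let $k\ge1$ be the least order of vanishing of $s|_M$ at a point of
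$\Sigma\cap O'$. Some derivative of $s|_M$ of order $k-1$ has nonzero gradient
at that point, and it vanishes on $\Sigma\cap O'$. Near the point it cuts out a
smaller submanifold containing $\Sigma$, which is a contradiction.

Hence $s=Q_u(x)+O(|x|^3)$, with $Q_u$ a positive semidefinite quadratic form.
Take $Y\ge0$ supported in $O'$ with $\nu(Y)>0$. Fatou's lemma gives
\begin{equation}\label{eq:fatou}
\liminf_{\tau\to0}\tau^{N-j}F_\tau(1,Y)\ge
c\int Y(0,u)\int_{\R^j}e^{-Q_u(x)/2}\dd x\dd u>0 ,
\end{equation}
so $N\le j$. On the other hand, $\nu(|x|^2Y)=0$, so
$F_\tau(1,|x|^2Y)=O(\tau^2)$ by \eqref{eq:second}. By Markov's inequality, at
least half of $F_\tau(1,Y)$ comes from a region $|x|\le C\tau$. That region
contributes $O(\tau^{j-N})$, so $j\le N$.

Thus $j=N$, and the integral in \eqref{eq:fatou} is finite. Some $Q_u$ is
therefore nondegenerate, and the Morse lemma with parameters shows that $(0,u)$
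is clean.
\end{proof}

To pass from Gaussians to arbitrary test functions, we use a standard
consequence of resolution of singularities
(\cite{atiyah}; see also \cite[Chapter 7]{agv}). Let $s\ge0$ be analytic on $O$
with compact zero set. Then for $Y\in C_c^\infty(O)$,
\begin{equation}\label{eq:laplace}
\int_OYe^{-s/2\tau^2}\dd A\sim
\sum_{a,j}c_{a,j}(Y)\,\tau^a(\log\tau)^j\qquad(\tau\to0).
\end{equation}
Here $a$ runs over the nonnegative multiples of a fixed positive rational
number, $0\le j<D$, and the $c_{a,j}$ are distributions supported on $\{s=0\}$.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Form the local model at $v$, and let $\kappa$ be a smooth function of $s$ that
equals $1$ near $s=0$ and vanishes for $s\ge\rho^2/2$. Let $Y$ be one of the
functions assumed to have a smooth weight. Then $\kappa Y\in C_c^\infty(O)$,
where in case (b) we use properness. By \eqref{eq:taylor}, the expansion
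\eqref{eq:E} holds for $\kappa Y$, and $T_0(\kappa Y)\ne0$ for some such $Y$. In
view of Lemma~\ref{lem:generic} and Theorem~\ref{thm:normal}, it remains to
prove \eqref{eq:E} for all test functions. In case (a) this is
\eqref{eq:taylor} again.

In case (b), apply \eqref{eq:laplace} to $f(\xi)Y$ for homogeneous invariants
$f$. By linearity, every $F_\tau(f,Y)$ has an expansion in terms
$c_{a,j}(f,Y)\tau^a(\log\tau)^j$, where each $c_{a,j}(f,\cdot)$ is a
distribution supported on the compact set $\{s=0\}$. For a given $Y$, the
expansion \eqref{eq:E} is equivalent to the following conditions:
\begin{itemize}
\item $c_{a,j}(f,Y)=0$ unless $j=0$ and $a$ is a nonnegative integer;
\item for such $a$, $c_{a,0}(f,Y)=0$ whenever $f$ is orthogonal to the
finite-dimensional space of homogeneous invariants of degree $a$.
\end{itemize}
Each condition asks that a certain compactly supported distribution vanish on
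$Y$. We know that it vanishes on the Gaussian densities centered in an open set.
Its convolution with a Gaussian is analytic, and hence identically zero. Taking
Fourier transforms, we conclude that the distribution is zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hyp}]
If $\Phi$ exists, then $\Phi(A+\sqrt\theta X)$ has a smooth positive density,
and \eqref{eq:weyl} applies.

For the converse, $Q(A)=|\lambda(A)|^2$ is a quadratic form, and the coefficient
of $t^{n-k}$ in $p_A$ is bounded by $CQ(A)^{k/2}$. That coefficient is therefore
constant along $\ker Q$. So we may project to $(\ker Q)^\perp$, where the noise
is still standard Gaussian and $\lambda$ is proper. Theorem~\ref{thm:gauss}(b)
with $v=0$ shows that the model is $\beta$-matricial at the origin. Comparing
lowest order terms, we may replace $\Phi$ by its linear part.
\end{proof}

\section{Singular values}\label{sec:sing}

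Suppose now that the roots of a model are nonnegative, and put
$\sigma_i=\sqrt{\lambda_i}$. For $\beta,\gamma>0$ we define a
\emph{$(\beta,\gamma)$-model} just as we defined a $\beta$-model, with $\sigma$
in place of $\lambda$, with weights invariant under signed permutations, and
with the product in \eqref{eq:gas} replaced by
\[
\prod_{i<j}|\sigma_i^2-\sigma_j^2|^\beta\prod_i|\sigma_i|^\gamma .
\]

\begin{theorem}\label{thm:ten}
Let $\beta,\gamma>0$ and $r\ge3$. There is a $(\beta,\gamma)$-model in which
some polynomial has $0$ as a root of multiplicity $r$ if and only if one of the
following holds:
\begin{enumerate}
\item[(i)] $\beta\in\{1,2,4\}$ and $(\gamma+1)/\beta$ is an integer;
\item[(ii)] $(\beta,\gamma)$ is $(2,2)$, $(4,1)$ or $(4,5)$;
\item[(iii)] $(\beta,\gamma)=(8,1)$ and $r=3$.
\end{enumerate}
\end{theorem}

Case (i) is realized by rectangular matrices, and (ii) by the classes B, C and
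DIII of the tenfold way. For the proof, recall that a submanifold of Euclidean
space is \emph{isoparametric} if its normal bundle is flat and its principal
curvatures along parallel normal fields are constant. The focal hyperplanes of a
compact connected one generate a reflection group on the normal space, and the
submanifold is full and irreducible when that group is irreducible \cite{terng}.
Thorbergsson \cite{thor} proved that, in codimension at least $3$, it is then a
principal orbit of the isotropy representation of an irreducible symmetric
space.

\begin{proof}
Near the given polynomial, let $\xi$ consist of the $r$ smallest $\sigma_i$.
Integrating out the others shows that $\xi$ is an exact local model for the
group $W$ of signed permutations of $r$ coordinates. By Lemma~\ref{lem:clean} it
has a tangent model $\Lambda$. Let $M$ be a component of a regular level set of
$\Lambda$. It is compact and has codimension $r$.

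By Lemma~\ref{lem:flat}(iii), the Hessians of the $\Lambda_i$ annihilate the
normal space. So the normal fields $\nabla\Lambda_i$ are parallel, and the
Hessians commute by the Ricci equation. At $x\in M$ there are thus vectors
$\nu_1,\dots,\nu_{N-r}\in\R^r$ such that the Hessian of $\ip{a}{\Lambda}$ has
tangential eigenvalues $\ip{a}{\nu_j}$. For small $a$, the time-one gradient
flow of this function is $y\mapsto y+\nabla\ip{a}{\Lambda}(y)$. We compute its
Jacobian at $x$ directly, and also by Liouville's formula and
Lemma~\ref{lem:flat}(ii):
\[
\prod_j\bigl(1+\ip{a}{\nu_j}\bigr)=\frac{w(\Lambda(x)+a)}{w(\Lambda(x))}
=\prod_\alpha\Bigl(1+\frac{\ip{a}{\alpha}}{\ip{\alpha}{\Lambda(x)}}\Bigr)^{\beta_\alpha}.
\]
Hence the $\nu_j$ are the vectors $\alpha/\ip{\alpha}{\Lambda(x)}$, with
multiplicities $\beta_\alpha$. These are constant on $M$, so $M$ is
isoparametric with group $W$ and multiplicities $\beta,\gamma$.

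By Thorbergsson's theorem, these are the root multiplicities of an irreducible
symmetric space with restricted root system $B_r$, $C_r$ or $BC_r$, where the
multiplicities of proportional roots are added. The tables in
\cite[Chapter X]{helgason} give (i) for the types BDI, CI, AIII and CII, give
(ii) for DIII and the groups of types $B$ and $C$, and give (iii) for EVII.

Conversely, each of these spaces yields a $(\beta,\gamma)$-model on its tangent
space, with $p_0(t)=t^r$. The coefficients are polynomials by Chevalley's
restriction theorem, and the weights are orbit averages as in \eqref{eq:weyl}
\cite[Chapter I, \S5]{helgason2}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Among analytic models in which four roots can meet, there are no Ways at finite
positive $\beta$ other than Dyson's three. In particular, the fourth Way of
\cite{marcus} is isolated. It can be reached through distributions, as in
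\cite{gm}, but not through a sequence of such $\beta$-models.

\subsection{Random matrix theory}

Our normal form relies on analyticity, and we do not know whether it holds for
smooth models. We also do not know whether properness can be dropped from
Theorem~\ref{thm:gauss}(b). The generalized singular value map is not proper, so
models of that kind are covered by Theorem~\ref{thm:main} and
Theorem~\ref{thm:gauss}(a) only. At a hard edge we have classified the
exponents but have not proved a normal form. That would require a replacement
for Lemma~\ref{lem:ideal}.

\subsection{Determinantal representations}

Marcus asks in \cite{marcus} for methods of producing determinantal
representations beyond the three variables allowed by the theorem of Helton and
Vinnikov \cite{hv}. Theorem~\ref{thm:main} is one such method, in any number of
variables, but its conclusion is local. Corollary~\ref{cor:hyp} is global, but
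it applies only to generic determinants. It would be useful to know when the
local representations of a hyperbolic polynomial that is a $\beta$-model away
from its total collisions can be assembled into a single linear pencil.

\begin{thebibliography}{99}

\bibitem{az} A. Altland, M. R. Zirnbauer, Nonstandard symmetry classes in
mesoscopic normal-superconducting hybrid structures. Phys. Rev. B 55 (1997),
1142--1161.

\bibitem{agv} V. I. Arnold, S. M. Gusein-Zade, A. N. Varchenko, Singularities of
Differentiable Maps, Vol. II. Birkh\"auser, 1988.

\bibitem{artin} M. Artin, On the solutions of analytic equations. Invent. Math.
5 (1968), 277--291.

\bibitem{atiyah} M. F. Atiyah, Resolution of singularities and division of
distributions. Comm. Pure Appl. Math. 23 (1970), 145--150.

\bibitem{bz} D. Bakry, M. Zani, Random symmetric matrices on Clifford algebras.
arXiv:1312.6291.

\bibitem{cartan} \'E. Cartan, Sur des familles remarquables d'hypersurfaces
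isoparam\'etriques dans les espaces sph\'eriques. Math. Z. 45 (1939), 335--367.

\bibitem{de} I. Dumitriu, A. Edelman, Matrix models for beta ensembles. J. Math.
Phys. 43 (2002), 5830--5847.

\bibitem{dunkl} C. F. Dunkl, Reflection groups and orthogonal polynomials on the
sphere. Math. Z. 197 (1988), 33--60.

\bibitem{dyson} F. J. Dyson, The threefold way. J. Math. Phys. 3 (1962),
1199--1215.

\bibitem{edelman} A. Edelman, The random matrix technique of ghosts and shadows.
Markov Process. Related Fields 16 (2010).

\bibitem{fk} J. Faraut, A. Kor\'anyi, Analysis on Symmetric Cones. Oxford
University Press, 1994.

\bibitem{gm} V. Gorin, A. W. Marcus, Crystallization of random matrix orbits.
Int. Math. Res. Not. 2020, no. 3, 883--913.

\bibitem{hhz} P. Heinzner, A. Huckleberry, M. R. Zirnbauer, Symmetry classes of
disordered fermions. Comm. Math. Phys. 257 (2005), 725--771.

\bibitem{helgason} S. Helgason, Differential Geometry, Lie Groups, and Symmetric
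Spaces. Academic Press, 1978.

\bibitem{helgason2} S. Helgason, Groups and Geometric Analysis. Academic Press,
1984.

\bibitem{hv} J. W. Helton, V. Vinnikov, Linear matrix inequality representation
of sets. Comm. Pure Appl. Math. 60 (2007), 654--674.

\bibitem{jvnw} P. Jordan, J. von Neumann, E. Wigner, On an algebraic
generalization of the quantum mechanical formalism. Ann. of Math. 35 (1934),
29--64.

\bibitem{marcus} A. W. Marcus, Finite free point processes. arXiv:2205.00495.

\bibitem{vnw} J. von Neumann, E. Wigner, \"Uber das Verhalten von Eigenwerten
bei adiabatischen Prozessen. Phys. Z. 30 (1929), 467--470.

\bibitem{terng} C.-L. Terng, Isoparametric submanifolds and their Coxeter
groups. J. Differential Geom. 21 (1985), 79--107.

\bibitem{thor} G. Thorbergsson, Isoparametric foliations and their buildings.
Ann. of Math. 133 (1991), 429--446.

\bibitem{tkachev} V. G. Tkachev, A Jordan algebra approach to the cubic eiconal
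equation. J. Algebra 419 (2014), 34--51.

\bibitem{wei} D. Wei, Riesz kernels of hyperbolic polynomials: positivity,
admissible exponents and Jordan rigidity. arXiv:2609.31592.

\end{thebibliography}
\end{document}
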